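# Quantum Optimal Transport in $\tilde O(1/\epsilon)$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum optimal transport asks for the cheapest bipartite state with two prescribed $n\times n$ marginals. For costs of operator norm at most one, we compute an exactly feasible state within $\epsilon$ of the optimum in $O(\epsilon^{-1}\log n\log\epsilon^{-1})$ iterations, whatever the spectra of the marginals. This matches the iteration count of Jambulapati, Sidford and Tian [JST19] for classical transport. Their reduction to a bounded bilinear game fails for matrices, because rounding to the marginals loses a square root. The best earlier count we know with polylogarithmic dependence on $n$ is $\tilde O(\epsilon^{-4})$. We replace the bilinear payoff by a bounded average of resolvents, and the square in Sherman's regularizer [She17] by a truncated logarithm.

## 1 Introduction

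Transport between quantum states appears in mean-field limits [GMP16], in distances between density matrices [CEFZ21], and in the study of composite systems with known one-body states [FGP21].

A *state* is a positive semidefinite matrix of trace one. Given states $b_1,b_2$ on $\mathbb C^n$ and a Hermitian cost $C$ on $\mathbb C^n\otimes\mathbb C^n$, the problem is
$$\min_{X\in\mathcal U_b}\langle C,X\rangle,\qquad \mathcal U_b=\{X\succeq0:\ \operatorname{Tr}_2X=b_1,\ \operatorname{Tr}_1X=b_2\},\tag{1}$$
where $\operatorname{Tr}_1,\operatorname{Tr}_2$ are the partial traces. An *$\epsilon$-approximate coupling* is an element of $\mathcal U_b$ whose cost is within $\epsilon$ of the minimum. We write $\gamma=\|C\|/\epsilon$, with $\|\cdot\|$ the operator norm, and assume $n,\gamma\ge2$.

For diagonal data, (1) is classical optimal transport, which [JST19] solves in $\tilde O(\gamma)$ iterations. That result rests on two facts. An error in the marginals can be repaired at proportional cost, and Sherman's regularizer controls the interaction between plans and prices. The matrix analogues of the inequalities behind both facts are false. We ask whether the iteration bound survives.

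### 1.1 Our Contributions

We show that it does. A *matrix operation* is a product, inverse, Hermitian eigendecomposition, partial trace, tensor product, or entrywise elementary computation. It is *large* if it involves $n^2\times n^2$ matrices, and *small* if it involves only $n\times n$ matrices.

**Theorem 1.** *A deterministic algorithm returns an $\epsilon$-approximate coupling after $O(\gamma\log n\log\gamma)$ iterations. Each iteration uses $O(1)$ large operations and $O(\sqrt\gamma\log(n\gamma))$ small operations.*

The marginals may be singular. Charge an $m\times m$ operation the usual $\tilde O(m^\omega)$ work and polylogarithmic depth, where $\omega$ is the matrix multiplication exponent. The total work is then $\tilde O(n^{2\omega}\gamma+n^\omega\gam^{3/2})$, and the first term dominates for all $\gamma\le n^4$.

The proof has three ingredients. First, we pass the dual constraint through a resolvent, so that the payoff stays bounded however large the prices become. Second, we show that averages of resolvents satisfy an operator inequality that takes over the role of area-convexity. Third, since the two price matrices act on different tensor factors, a separable regularizer of range $O(\log\gamma)$ dominates the curvature of the payoff.

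We fall short of the classical result in one respect: the small operations make the parallel depth $\tilde O(\gamma^{3/2})$ rather than $\tilde O(\gamma)$. Our analysis is in exact arithmetic, and we report no experiments.

### 1.2 Previous Work

**Quantum optimal transport.** Algorithmic work has concentrated on regularized versions of (1). Sinkhorn-type schemes are studied in [FGP21, CGMP24], and a block gradient method in [RR25]. Peyré [Pey26] explains why his order-theoretic argument for robust Sinkhorn rates does not extend to matrices.

The table compares Theorem 1 with general-purpose methods. The middle rows are our evaluation of those methods on (1), with a trace-norm penalty of weight $\Theta(\gamma\|C\|)$ followed by rounding through Uhlmann's theorem.

| Method | Iterations |
|---|---|
| Interior point [NN94] | $\tilde O(n)$ |
| Smoothing and acceleration [Nes05] | $\tilde O(\sqrt n\,\gamma^2)$ |
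| Matrix multiplicative weights [AK07] | $\tilde O(\gamma^4)$ |
| This work | $\tilde O(\gamma)$ |

**Area-convexity.** Weighting the dual regularizer by the current primal point is Sherman's idea [She17]. Jambulapati and Tian [JT23] removed a logarithm from his running time and allowed a matrix primal variable, with the other player still in a box. Cohen and Roghani [CR26] use a nonquadratic function of scalar prices for bipartite matching. These results concern bounded bilinear games. By Proposition 2 below, even a lossless extension to matrix prices would give only $\tilde O(\gamma^2)$ iterations through the penalty formulation.

**Borrowed tools.** Transforming a constraint by a reciprocal goes back to modified barrier methods [Pol92, KS03]. Our primal step is matrix multiplicative weights with an optimistic correction [RS13]. Our subproblem is close to the variational formula for measured relative entropy [BFT17]. We solve it by relatively smooth mirror descent [BBT17, LFN18], which [JT23] also applied to Sherman's subproblems. Our rounding follows Altschuler, Weed and Rigollet [AWR17].

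## 2 Overview

Section 2.1 replaces (1) by a packing problem and a nonlinear game. Section 3 solves the packing problem, and Section 4 turns its solution into a coupling.

### 2.1 Resolvent formulation

We identify a *pair* of Hermitian matrices with the block-diagonal matrix $Y=Y_1\oplus Y_2$. Put
$$b=b_1\oplus b_2,\qquad \mathcal AX=\operatorname{Tr}_2X\oplus\operatorname{Tr}_1X,\qquad \mathcal A^*Y=Y_1\otimes I+I\otimes Y_2 .$$
With $W=\frac12(I-C/\|C\|)$, we have $0\preceq W\preceq I$, and (1) amounts to maximizing $\langle W,X\rangle$ over $\mathcal U_b$. We first record why a bounded penalty does not work.

**Proposition 2 (No exact penalty).** *There is an instance with $n=2$ on which, for every $\lambda\ge1$, the maximum of $\langle W,X\rangle-\lambda\|\mathcal AX-b\|_1$ over states exceeds the true optimum by at least $1/(20\lambda)$.*

*Proof.* Let $b_1=b_2=e_1e_1^*$, and let $W$ project onto $e_1\otimes e_1+e_2\otimes e_2$. The only coupling is $b_1\otimes b_2$, which has value $\frac12$. The pure state with vector $\sqrt{1-a^2}\,e_1\otimes e_1+a\,e_2\otimes e_2$ has value $\frac12+a\sqrt{1-a^2}$ and marginal error $4a^2$. Take $a=1/(8\lambda)$. ∎

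We therefore aim for approximate feasibility in the semidefinite order.

**Theorem 3 (Approximate packing).** *Let $0<\delta\le\frac14$ and $n_1,n_2\le n$. Let $0\preceq W\preceq I$ act on $\mathbb C^{n_1}\otimes\mathbb C^{n_2}$, and let the pair $b$ satisfy $(\delta^2/n)I\preceq b\preceq I$. Algorithm 1 returns $\bar Z\succeq0$ with $\mathcal A\bar Z\preceq(1+5\delta)b$ and*
$$\langle W,\bar Z\rangle\ge\langle W,X^\circ\rangle-9\delta\quad\text{for every state }X^\circ\text{ with }\mathcal AX^\circ\preceq(1+\delta)b .$$
*It runs for $O(\delta^{-1}\log n\log\delta^{-1})$ iterations, each using $O(1)$ large and $O(\delta^{-1/2}\log(n/\delta))$ small operations.*

Until Section 4 we work in the setting of Theorem 3. Let $K=1/\delta$ and $\kappa(y)=Ky/(K+y)$. For a pair $Y\succ0$ and $s\in[1,2]$, define
$$Q=K(K+Y)^{-1},\qquad G_s=(\mathcal A^*\kappa(Y)+s)^{-1},\qquad W_s=W+s,$$
$$\Psi(Y)=\int_1^2(W_sG_sW_s-W_s)\,ds .$$
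Our game has payoff $\langle b,Y\rangle+\langle X,\Psi(Y)\rangle$, maximized over states $X$ and minimized over prices $Y\succ0$. A point $(X,Y)$ determines a *demand* $p$ and a *candidate plan* $Z$:
$$\rho=\int_1^2G_sW_sXW_sG_s\,ds,\qquad p=Q(\mathcal A\rho)Q,\qquad Z=(Q_1\otimes Q_2)\rho(Q_1\otimes Q_2).\tag{2}$$

**Lemma 4 (Payoff to plan).** *For every state $X$ and pair $Y\succ0$:*

1. *$\Psi(Y)\succeq W-\mathcal A^*Y$ and $\|\Psi(Y)\|\le3$.*
2. *$\nabla_Y\langle X,\Psi(Y)\rangle=-p$ and $\mathcal AZ\preceq p$.*
3. *$\langle X,\Psi(Y)\rangle+\langle p,Y\rangle\le\langle W,Z\rangle+8\delta$.*

*Proof.* (1) Let $E=W-\mathcal A^*\kappa(Y)$. Then $W_s=E+G_s^{-1}$, so
$$W_sG_sW_s-W_s=E+EG_sE\succeq E\succeq W-\mathcal A^*Y.$$
The norm bound follows from $0\preceq W_sG_sW_s\preceq(1+s)^2/s\preceq\frac92$ and $\frac32\preceq\int_1^2W_s\,ds\preceq\frac52$.

(2) The derivative of $\kappa(Y)=K-K^2(K+Y)^{-1}$ in direction $H$ is $QHQ$, which gives the gradient. Next, for any pair $0\preceq Q\preceq I$ and any $\rho\succeq0$,
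$$\mathcal A\big((Q_1\otimes Q_2)\rho(Q_1\otimes Q_2)\big)\preceq Q(\mathcal A\rho)Q.\tag{3}$$
To check the first block, test against $H\succeq0$ and use $Q_1HQ_1\otimes Q_2^2\preceq Q_1HQ_1\otimes I$. The second block is symmetric.

(3) Let $x=X^{1/2}$ and $v=G_sW_sx$. Then
$$\langle x,W_sG_sW_sx\rangle=2\langle x,W_sv\rangle-\langle v,G_s^{-1}v\rangle\le\langle x,W_sx\rangle+\langle v,Ev\rangle .$$
Integrating gives $\langle X,\Psi(Y)\rangle\le\langle\rho,E\rangle$. Since $\kappa(Y)-QYQ=K(I-Q)^2$,
$$\langle X,\Psi(Y)\rangle+\langle p,Y\rangle\le\langle W,\rho\rangle-K(a_1^2+a_2^2),\qquad a_k^2=\langle(\mathcal A\rho)_k,(I-Q_k)^2\rangle .$$
Put $z=\rho^{1/2}$ and $z'=(Q_1\otimes Q_2)z$. We have $\|z'\|_F\le\|z\|_F\le2$ because $\|G_sW_s\|\le2$, and $\|z-z'\|_F\le a_1+a_2$. Hence
$$\langle W,\rho-Z\rangle\le4(a_1+a_2)\le K(a_1^2+a_2^2)+8/K.\qquad∎$$

### 2.2 Notation

We use the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}A^*B$, the Frobenius norm $\|\cdot\|_F$ and the trace norm $\|\cdot\|_1$. Scalars in matrix expressions are multiples of $I$, and $N=n_1n_2$. For a smooth map $F$ from positive definite pairs to Hermitian matrices, its *matrix Bregman divergence* is
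$$D_F(Y'|Y)=F(Y')-F(Y)-\mathrm dF(Y)[Y'-Y].$$
The relative entropy of two states is $S(X'\|X)=\langle X',\log X'-\log X\rangle$. It satisfies
$$S(X'\|X)\ge\|X'^{1/2}-X^{1/2}\|_F^2,\tag{4}$$
as one sees by expanding in the two eigenbases and using $a\log(a/c)\ge2a-2\sqrt{ac}$.

## 3 Main Algorithm

This section proves Theorem 3 from five lemmas, whose proofs are in Appendix A.

### 3.1 A matrix regularizer

In [JST19], prices are regularized by $x^\top A^\top(y^2)$. We keep this shape and change the function of $y$. Define measures
$$\nu(du)=\frac{\sqrt{u(2K-u)}}{\pi K}\mathbf 1_{[0,2K]}\,du,\qquad \mu(du)=\nu(du)+\mathbf 1_{[1/2,K]}\,du,$$
and their transforms
$$\psi(y)=\int\frac{\nu(du)}{y+u}=\frac{y+K-\sqrt{y^2+2Ky}}K,\qquad \varphi(y)=\int\frac{\mu(du)}{y+u}=\psi(y)+\log\frac{y+K}{y+1/2}.$$
The logarithm controls the payoff, and the semicircle term $\psi$ makes the subproblems tractable. Let
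$$\mathcal W(M)=20M+20WMW+\frac{\operatorname{Tr}M}NI,\qquad \Phi(Y)=\mathcal W(\mathcal A^*\varphi(Y)).$$
Our regularizer for prices is $\langle X,\Phi(Y)\rangle$. The map $\mathcal W$ is self-adjoint and completely positive, with $\mathcal W(I)\preceq41$. Thus
$$0\preceq\Phi(Y)\preceq\Lambda,\qquad\Lambda:=82(1+\log2K).$$
We call the negative gradient of the regularizer the *budget*:
$$V(X,Y)=-\nabla_Y\langle X,\Phi(Y)\rangle=\int(Y+u)^{-1}\,\Xi\,(Y+u)^{-1}\mu(du),\qquad \Xi=\mathcal A\mathcal W(X).\tag{5}$$

The next two lemmas replace area-convexity.

**Lemma 5 (Curvature controls increments).** *For $F\in\{\Psi,\Phi\}$ and pairs $Y,Y'\succ0$,*
$$\|F(Y')-F(Y)\|\le\Lambda,\qquad (F(Y')-F(Y))^2\preceq\Lambda\,D_F(Y'|Y).$$

The second inequality fails for $F(Y)=Y^2$ with any constant. There $D_F=H^2$ with $H=Y'-Y$, and any vector $\xi$ with $H\xi=0\ne HY\xi$ is a counterexample.

**Lemma 6 (Domination).** *For pairs $Y,Y'\succ0$ and states $X$, we have $D_\Psi(Y'|Y)\preceq\frac12D_\Phi(Y'|Y)$ and $p(X,Y)\preceq V(X,Y)$.*

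### 3.2 The iteration

Set $\alpha=144\Lambda$ and $T=\lceil(\alpha\log N+3\Lambda)/\delta\rceil$. Each iteration subtracts the demand from the budget, adds a fresh supply, and finds prices that match the new budget.

**Lemma 7 (Price computation).** *Let $X$ be a state and $\bar V$ a pair with $\delta^2/n\preceq\bar V\preceq2(T+1)$. A procedure $\mathtt{Prices}(X,\bar V)$ returns $Y\succ0$ with $\|V(X,Y)-\bar V\|\le\delta^3/n$. It uses $O(1)$ large and $O(\delta^{-1/2}\log(n/\delta))$ small operations.*

A subscript $t$ on $\Psi,\Phi,V,p,Z$ means evaluation at $(X_t,Y_t)$. We write $\Delta\Psi_t=\Psi_{t+1}-\Psi_t$, and likewise $\Delta\Phi_t$ and $\Delta Y_t$.

> **Algorithm 1:** $\bar Z=\mathtt{Packing}(W,b,\delta)$
>
> 1. Set $X_0=X_1=I/N$ and $Y_0=\mathtt{Prices}(X_0,(1+2\delta)b)$.
> 2. For $t=0,\dots,T-1$:
>    - $Y_{t+1}=\mathtt{Prices}\big(X_{t+1},\,V_t-p_t+(1+2\delta)b\big)$.
>    - $E_t=\Psi_{t+1}+2\Delta\Psi_t-\Delta\Phi_t$.
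>    - $X_{t+2}=\exp(\log X_{t+1}+E_t/\alpha)$, normalized to trace one.
> 3. Return $\bar Z=\frac1T\sum_{t<T}Z_t$.

Every call meets the hypothesis of Lemma 7, by induction. Indeed, each target is at least $b$ by Lemma 6. Each error lies between $-\delta b$ and $\delta b$, so $V_t$ and its target are at most $(t+1)(1+3\delta)b$. The error bound also shows that the realized supply $\beta_t=V_{t+1}-V_t+p_t$ satisfies
$$(1+\delta)b\preceq\beta_t\preceq(1+3\delta)b.\tag{6}$$

Fix $X^\circ$ as in Theorem 3, and define
$$D_t=\langle X_t,D_\Phi(Y_{t+1}|Y_t)\rangle,\qquad R=\sum_{t<T}\langle X^\circ-X_t,\ \Psi_{t+1}-\Delta\Phi_t\rangle .$$

**Lemma 8 (Price steps).** $\displaystyle\sum_{t<T}\big(\langle W,X^\circ-Z_t\rangle-8\delta\big)\le R-\frac12\sum_{t<T}D_t+2\Lambda.$

**Lemma 9 (State steps).** $\displaystyle R\le\frac12\sum_{t<T}D_t+\alpha\log N+\Lambda.$

*Proof of Theorem 3.* Adding Lemmas 8 and 9 and dividing by $T$ gives $\langle W,X^\circ-\bar Z\rangle\le9\delta$. By Lemma 4(2) and (6),
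$$T\,\mathcal A\bar Z\preceq\sum_{t<T}p_t=V_0-V_T+\sum_{t<T}\beta_t\preceq(T+1)(1+3\delta)b .$$
Since $T\ge1/\delta$, this gives $\mathcal A\bar Z\preceq(1+5\delta)b$.

For the cost, diagonalize $\mathcal A^*\kappa(Y)$, with eigenvalues $a_i$. In that basis,
$$\rho_{ij}=\int_1^2\frac{(WXW+s(WX+XW)+s^2X)_{ij}}{(a_i+s)(a_j+s)}\,ds,$$
which is an elementary integral. So are the integrals $\int_1^2s^jG_s\,ds$ needed for $\Psi$. In an eigenbasis of $Y$, the budget is the entrywise product of $\Xi$ with the divided differences of $-\varphi$. Thus an iteration uses $O(1)$ operations besides its call to $\mathtt{Prices}$. Finally, $T=O(\delta^{-1}\log n\log\delta^{-1})$. ∎

## 4 Rounding to $\mathcal U_b$

We return to (1). We discard the very small eigenvalues of the marginals, solve the packing problem, and fill the deficit with a product, as [AWR17] do for classical plans.

> **Algorithm 2:** $\hat X=\mathtt{QuantumTransport}(C,b,\epsilon)$
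>
> 1. Set $\delta=1/(34\gamma)$ and $W=\frac12(I-C/\|C\|)$.
> 2. Let $P_k$ project onto the eigenspaces of $b_k$ with eigenvalue at least $\delta^2/n$. Put $P=P_1\otimes P_2$ and $b'=P_1b_1P_1\oplus P_2b_2P_2$.
> 3. On the range of $P$, compute $Z=\mathtt{Packing}(PWP,b',\delta)/(1+5\delta)$. Extend it by zero.
> 4. Put $E=b-\mathcal AZ$ and $e=1-\operatorname{Tr}Z$. Return $\hat X=Z+E_1\otimes E_2/e$, or $\hat X=Z$ if $e=0$.

*Proof of Theorem 1.* Let $X^\star$ be an optimal coupling and $\vartheta=\langle W,X^\star\rangle$. Since $I-P\preceq(I-P_1)\otimes I+I\otimes(I-P_2)$, we have $\langle I-P,X^\star\rangle\le2\delta^2$. The usual gentle measurement estimate gives
$$\langle W,PX^\star P\rangle\ge\vartheta-2\|(I-P)(X^\star)^{1/2}\|_F\ge\vartheta-3\delta .$$
Let $X^\circ$ be $PX^\star P$ normalized to trace one. Its value is at least $\vartheta-3\delta$. By (3), $\mathcal AX^\circ\preceq b'/(1-2\delta^2)\preceq(1+\delta)b'$.

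Theorem 3 now gives $\mathcal AZ\preceq b'\preceq b$ and $(1+5\delta)\langle W,Z\rangle\ge\vartheta-12\delta$. Since $\langle W,Z\rangle\le\operatorname{Tr}Z\le1$, we get $\langle W,Z\rangle\ge\vartheta-17\delta$.

Both $E_1$ and $E_2$ are positive semidefinite with trace $e$. Hence $\hat X\in\mathcal U_b$ and $\langle W,\hat X\rangle\ge\langle W,Z\rangle$. The excess cost is at most $2\|C\|\cdot17\delta=\epsilon$. The operation counts follow from Theorem 3. ∎

## A Missing proofs from Section 3

*Proof of Lemma 5.* Consider a map of the form
$$F(Y)=\int B_u^*M_u(Y)^{-1}B_u,\tag{7}$$
where the integral is against a positive measure and each $M_u$ is affine and positive definite on $Y\succ0$. Write $M=M_u(Y)$ and $M'=M_u(Y')$, and set
$$a_u=M'^{-1/2}B_u,\qquad c_u=M'^{-1/2}(M'-M)M^{-1}B_u .$$
The resolvent identity gives
$$F(Y')=\int a_u^*a_u,\qquad F(Y)-F(Y')=\int a_u^*c_u,\qquad D_F(Y'|Y)=\int c_u^*c_u .$$
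By Cauchy–Schwarz, for a unit vector $\zeta$ and any vector $\xi$,
$$|\zeta^*(F(Y')-F(Y))\xi|^2\le\|F(Y')\|\cdot\xi^*D_F(Y'|Y)\xi .$$
Maximizing over $\zeta$ gives the operator inequality whenever $0\preceq F\preceq\Lambda$. The norm bound is then immediate.

The map $\Phi$ has form (7), because $\mathcal W$ is a sum of maps $M\mapsto B^*MB$. For $\Psi$, take
$$M_s(Y)=\begin{pmatrix}s+2K&-K&-K\\-K&K+Y_1\otimes I&0\\-K&0&K+I\otimes Y_2\end{pmatrix},\qquad B_s=\begin{pmatrix}W_s\\0\\0\end{pmatrix}.$$
The Schur complement onto the first block is $G_s^{-1}\succ0$. So $M_s\succ0$ and $B_s^*M_s^{-1}B_s=W_sG_sW_s$. Thus $\Psi+W+\frac32$ has form (7) and norm at most $\frac92\le\Lambda$. The constant shift affects neither claim. ∎

*Proof of Lemma 6.* Fix the spectral decomposition $Y_2=\sum_jy_j\Pi_j$, and vary only $Y_1$. Let $\partial$ denote either of two operations:

- the second derivative in a direction $H_1\oplus0$;
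- minus the first derivative in a direction $H_1\oplus0$ with $H_1\succeq0$.

In both cases $J_u:=\partial(Y_1+u)^{-1}\succeq0$. The scalar identity
$$\frac1{\kappa(y)+w}=\frac1{K+w}+\frac{\kappa'(w)}{y+\kappa(w)}$$
shows that
$$\partial G_s=\sum_j\kappa'(w_j)\,J_{\kappa(w_j)}\otimes\Pi_j\succeq0,\qquad w_j=\kappa(y_j)+s .$$
Integrate over $s$, substituting $u=\kappa(w_j)$ in the $j$th term. Then $du=\kappa'(w_j)\,ds$, and $u$ stays in $[\frac12,K]$ whatever $y_j$ is. Therefore
$$\int_1^2\partial G_s\,ds\preceq\sum_j\int_{1/2}^KJ_u\,du\otimes\Pi_j\preceq\partial\mathcal A^*\varphi(Y).$$
For $J\succeq0$, Cauchy–Schwarz gives $W_sJW_s\preceq(1+s^2)(J+WJW)\preceq\frac14\mathcal W(J)$. Hence $\partial\Psi\preceq\frac14\partial\Phi$. The same holds with the two factors exchanged.

In the first-derivative case, pairing with $X$ gives $p\preceq\frac14V\preceq V$.

For second derivatives, Lemma 5 implies that the quadratic form $\mathrm d^2\Psi$ takes positive semidefinite values. Also, $\Phi$ has no mixed derivatives between the two blocks. So
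$$\mathrm d^2\Psi[H_1\oplus H_2]\preceq2\,\mathrm d^2\Psi[H_1\oplus0]+2\,\mathrm d^2\Psi[0\oplus H_2]\preceq\tfrac12\,\mathrm d^2\Phi[H_1\oplus H_2].$$
Taylor's formula along the segment from $Y$ to $Y'$ finishes the proof. ∎

*Proof of Lemma 8.* By (5), Lemma 4(2) and Lemma 6,
$$\langle X_t,\Delta\Phi_t\rangle+\langle V_t,\Delta Y_t\rangle=D_t,\qquad \langle X_t,\Delta\Psi_t\rangle+\langle p_t,\Delta Y_t\rangle\le\tfrac12D_t.\tag{8}$$
Since $\mathcal AX^\circ\preceq\beta_t$ and $Y_{t+1}\succ0$, Lemma 4(1) gives
$$\langle W,X^\circ\rangle\le\langle X^\circ,\Psi_{t+1}\rangle+\langle\beta_t,Y_{t+1}\rangle .$$
By the definition of $\beta_t$,
$$\langle\beta_t,Y_{t+1}\rangle=\langle V_{t+1},Y_{t+1}\rangle-\langle V_t,Y_t\rangle+\langle p_t,Y_t\rangle+\langle p_t-V_t,\Delta Y_t\rangle .$$
Substitute (8), and put $h_t=\langle V_t,Y_t\rangle+\langle X^\circ,\Phi_t\rangle$. This yields
$$\langle W,X^\circ\rangle\le\big[\langle X_t,\Psi_t\rangle+\langle p_t,Y_t\rangle\big]+\langle X^\circ-X_t,\Psi_{t+1}-\Delta\Phi_t\rangle-\tfrac12D_t+h_{t+1}-h_t .$$
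The bracket is at most $\langle W,Z_t\rangle+8\delta$ by Lemma 4(3). Since $y/(y+u)^2\le1/(y+u)$, formula (5) gives $0\le\langle V_t,Y_t\rangle\le\langle X_t,\Phi_t\rangle$. Thus $0\le h_t\le2\Lambda$, and summing over $t$ proves the lemma. ∎

*Proof of Lemma 9.* Let $x_t=X_t^{1/2}$ and $d_t=\|x_{t+1}-x_t\|_F$, so that $d_0=0$. The update for $X_{t+2}$ gives
$$\langle X^\circ-X_{t+2},E_t\rangle=\alpha\big[S(X^\circ\|X_{t+1})-S(X^\circ\|X_{t+2})-S(X_{t+2}\|X_{t+1})\big].$$
Summing and using (4),
$$\sum_{t<T}\langle X^\circ-X_{t+2},E_t\rangle\le\alpha\log N-\alpha\sum_{t=1}^Td_t^2.\tag{9}$$
Define
$$g_t=\langle X_t+X_{t+1}-2X^\circ,\Psi_t\rangle,$$
$$r_t=\langle X_{t+2}-X_t,\,2\Delta\Psi_t-\Delta\Phi_t\rangle-\langle X_{t+1}-X_t,\Delta\Psi_t\rangle .$$
Expanding both sides verifies
$$\langle X^\circ-X_t,\Psi_{t+1}-\Delta\Phi_t\rangle=\langle X^\circ-X_{t+2},E_t\rangle+g_{t+1}-g_t+r_t.\tag{10}$$

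The remainder $r_t$ is a sum of four terms $\pm\langle X_j-X_t,M\rangle$, with $j\in\{t+1,t+2\}$ and $M\in\{\Delta\Psi_t,\Delta\Phi_t\}$. By Lemmas 5 and 6, $\|M\|\le\Lambda$ and $\|Mx_t\|_F^2=\langle X_t,M^2\rangle\le\Lambda D_t$. Let $m=d_t+d_{t+1}$, so that $\|x_j-x_t\|_F\le m$. Then
$$|\langle X_j-X_t,M\rangle|=\big|2\langle x_j-x_t,Mx_t\rangle+\langle x_j-x_t,M(x_j-x_t)\rangle\big|\le2m\sqrt{\Lambda D_t}+\Lambda m^2\le\tfrac18D_t+9\Lambda m^2 .$$
Since $m^2\le2d_t^2+2d_{t+1}^2$, it follows that
$$\sum_{t<T}r_t\le\frac12\sum_{t<T}D_t+144\Lambda\sum_{t=1}^Td_t^2 .$$
Lemma 4(1) gives $|g_t|\le12$, so $g_T-g_0\le\Lambda$. Now sum (10) and apply (9) with $\alpha=144\Lambda$. ∎

### A.1 Computing the prices

*Proof of Lemma 7.* Compute $\Xi=\mathcal A\mathcal W(X)$, which satisfies $1/n\preceq\Xi\preceq41$. All later operations are small. On pairs $Y\succ0$, define
$$f(Y)=\langle\bar V,Y\rangle+\langle\Xi,\varphi(Y)\rangle,\qquad h(Y)=\langle\Xi,\psi(Y)\rangle .$$
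We must make $\nabla f(Y)=\bar V-V(X,Y)$ small.

The function $f$ extends to a continuous coercive function on $Y\succeq0$, so it has a minimizer $Y^\star$. Since $\varphi'(0^+)=-\infty$, moving from a singular point in direction $I$ decreases $f$. Hence $Y^\star\succ0$ and $\nabla f(Y^\star)=0$.

On $[\frac12,K]$, the density of $\nu$ is at least $1/(\pi\sqrt{2K})$. Thus $\nu\le\mu\le L\nu$ with $L=1+\pi\sqrt{2K}$. Each function $\langle\Xi,(Y+u)^{-1}\rangle$ is convex, so
$$D_h\le D_f\le L\,D_h.\tag{11}$$

**A closed-form step.** For a pair $U\succ0$, put
$$\Theta=U^{-1/2}\big(U^{1/2}(U+2\Xi/K)U^{1/2}\big)^{1/2}U^{-1/2},\qquad Y(U)=\tfrac K2(\Theta+\Theta^{-1})-K .$$
Strict operator monotonicity of the square root gives $\Theta\succ I$. The substitution $Y=\frac K2(\Theta+\Theta^{-1})-K$ maps $\{\Theta\succ I\}$ bijectively onto $\{Y\succ0\}$, with $\psi(Y)=\Theta^{-1}$. Under it,
$$\langle U,Y\rangle+h(Y)=\tfrac K2\big[\langle U,\Theta\rangle+\langle U+2\Xi/K,\Theta^{-1}\rangle\big]-K\operatorname{Tr}U .$$
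The right side is convex in $\Theta$. It is stationary when $\Theta U\Theta=U+2\Xi/K$, which our choice satisfies. So $Y(U)$ minimizes the left side, and $\nabla h(Y(U))=-U$.

**The procedure.** Start from $U^0=\bar V$, and iterate
$$Y^j=Y(U^j),\qquad U^{j+1}=U^j+\nabla f(Y^j)/L$$
until $\|\nabla f(Y^j)\|\le\delta^3/n$. Each step takes $O(1)$ small operations. It is well defined because
$$LU^{j+1}=\bar V+\int(Y^j+u)^{-1}\Xi(Y^j+u)^{-1}(L\nu-\mu)(du)\succ0 .$$
Write $Y=Y^j$ and $Y^+=Y^{j+1}$. The three-point identity and (11) give
$$\begin{aligned}L\big[D_h(Y^\star|Y)-D_h(Y^\star|Y^+)-D_h(Y^+|Y)\big]&=\langle\nabla f(Y),Y^+-Y^\star\rangle\\&=f(Y^+)-f(Y^\star)-D_f(Y^+|Y)+D_f(Y^\star|Y)\\&\ge-L\,D_h(Y^+|Y)+D_h(Y^\star|Y).\end{aligned}$$
Therefore
$$D_h(Y^\star|Y^j)\le(1-1/L)^jD_h(Y^\star|Y^0).\tag{12}$$

**From divergence to gradient.** Let $\xi$ be an eigenvector of $Y^\star$ with eigenvalue $y$. Stationarity and (5) give $\xi^*\bar V\xi=|\varphi'(y)|\,\xi^*\Xi\xi$. The same holds for $Y^0$ with $\psi$ in place of $\varphi$. We also have
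$$|\psi'|\le|\varphi'|\le L|\psi'|,\qquad|\psi'(y)|=\frac{\psi(y)}{\sqrt{y^2+2Ky}},\qquad\frac K{2(y+K)}\le\psi(y)\le1 .$$
With the bounds on $\bar V$ and $\Xi$, these place the spectra of $Y^\star$ and $Y^0$ in $[1/M,M]$ for some $M=(n/\delta)^{O(1)}$.

The Hessian of $h$ is
$$\mathrm d^2h(Y)[H]=2\int\big\|(Y+u)^{-1/2}H(Y+u)^{-1}\Xi^{1/2}\big\|_F^2\,\nu(du),$$
and that of $f$ is the same integral against $\mu$. On the convex set $\{1/(2M)\preceq Y\preceq2M\}$, both therefore lie between $\|H\|_F^2/M'$ and $M'\|H\|_F^2$ for some $M'=(n/\delta)^{O(1)}$. In particular, $D_h(Y^\star|Y^0)\le(n/\delta)^{O(1)}$.

That set contains the Frobenius ball of radius $1/(2M)$ about $Y^\star$. For $\|H\|_F=1$,
$$D_h(Y^\star|Y^\star+\tau H)=\int_0^\tau\theta\,\mathrm d^2h(Y^\star+\theta H)[H]\,d\theta,$$
and the integrand is nonnegative. Hence, for every $Y\succ0$,
$$D_h(Y^\star|Y)\ge\frac1{2M'}\min\Big\{\|Y-Y^\star\|_F,\frac1{2M}\Big\}^2 .$$
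By (12), after $O(L\log(n/\delta))$ steps we have $\|Y^j-Y^\star\|_F\le\min\{1/(4M),\,\delta^3/(nM')\}$. The upper bound on the Hessian of $f$ then gives $\|\nabla f(Y^j)\|\le\delta^3/n$. Since $L=O(\delta^{-1/2})$, this is the claimed count. ∎
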